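# Multi-parametric matroids with uniformly random weights – The expected size of the weight set decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many bases are needed to solve a typical instance of the multi-parametric matroid problem. The element weights are linear in a fixed number $p$ of positive parameters, and all coefficients are independent and uniform on $[0,1]$. For every matroid with $\beta$ bases, we prove that the expected number is $\Theta((1+\ln\beta)^p)$, with constants depending only on $p$. We give two applications in this random model. First, we obtain the expected size of the weight set decomposition of the multi-objective matroid problem. For two objectives and rank $k\ge1$, it equals $\frac23\ln\beta+\mathcal O(k)$. Second, we determine the leading constant for every $p$ for spanning trees in a class of graphs that includes complete graphs and connected simple regular graphs of growing degree. For instance, the complete graph on $n$ nodes with three objectives has $(\frac{33}{200}+o(1))(n\ln n)^2$ extreme supported spanning trees in expectation.

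## 1. Introduction

In a multi-parametric matroid, every element has a weight that is a linear function of $p$ real parameters. The parameter set splits into convex cells, on each of which one basis has minimum weight. The number of cells is the size of the solution. It is also the number of extreme supported non-dominated points of the matroid problem with $p+1$ objectives.

For $m$ elements and rank $k$, the worst case for one parameter is $\Theta(mk^{1/3})$ when $m\ge 2k$, cf. Dey (1998); Eppstein (1998). For several parameters, Hausbrandt & Ruzika (2025) bound the number of cells by $\mathcal O(m^{2p})$ and compute them from an arrangement of this size, see also Onn (2003); Seipp (2013). This leaves open how large the solution of a typical instance is, and which property of the matroid determines its size.

For independent uniform coefficients, answers are known for special matroids. Rank one is the classical problem of counting the vertices of the convex hull of $m$ random points in a cube, where the order is $(\ln m)^p$, cf. Rényi & Sulanke (1963); Affentranger & Wieacker (1991). Uniform matroids correspond to $k$-sets of random points, cf. Bárány & Steiger (1994), for which a manuscript of Clarkson (2004) states the bound $\mathcal O((k\ln(\mathrm em/k))^p)$. For arbitrary 0/1 problems, the expected number of non-dominated points is $\mathcal O(m^{2p})$, cf. Moitra & O'Donnell (2012). Goyal & Rademacher (2011) proved a lower bound of $\Omega(n^p)$ for spanning trees of the complete graph $K_n$ under specially chosen distributions. They observed that their bound for the unconstrained problem has the same order as for $2^m$ independent points, and they asked for lower bounds in terms of the number of feasible solutions. We are not aware of a determination of the expected number of cells for general matroids, or even for $K_n$.

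We show that this number is $\Theta((1+\ln\beta)^p)$ for every matroid with $\beta$ bases. Thus, although the cost vectors of the bases are highly dependent, they produce as many cells as $\beta$ independent uniform points, up to constant factors. The statement fails for general set systems. We give two applications in the same random model.

First, we obtain the expected size of the weight set decomposition, together with an algorithm whose expected running time is proportional to it, up to $\mathcal O(mk)$ independence tests per cell. For two objectives, the constant $\frac23$ of Rényi & Sulanke (1963) persists: every matroid of rank $k\geq1$ has $\frac23\ln\beta+\mathcal O(k)$ cells in expectation.

Second, we consider connected simple graphs with $m/n\to\infty$ and $\ln\beta\sim n\ln(m/n)$. Here the expected number of cells is $(\kappa_p+o(1))(\ln\beta)^p$ for an explicit constant $\kappa_p$. For $K_n$, this is of order $(n\ln n)^p$, whereas the general upper bounds above give $\mathcal O(n^{4p})$.

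Our proof adapts the Steiner formula, which underlies the theory of Gaussian projections of polytopes, cf. McMullen (1991); Affentranger & Schneider (1992); Vitale (1996). We apply it to a non-Gaussian distribution that is matched to the cube. This leads to the logistic weights that Barvinok & Samorodnitsky (2007) introduced for approximate counting.

Section 2 collects the notation and the results we use. Section 3 proves the main theorem. Sections 4 and 5 contain the two applications.

## 2. Preliminaries

Throughout, $p\ge1$ is fixed and $d:=p+1$. Constants hidden in $\mathcal O$, $\Omega$ and $\Theta$ depend only on $p$.

**Matroids.** Let $\mathcal M=(E,\mathcal F)$ be a matroid with $m$ elements, rank $k\ge1$ and $\beta$ bases. We write $\mathcal M|S$ for restriction, $\mathcal M/S$ for contraction, $\chi_S$ for the indicator vector of $S$, and $f(m)$ for the time of an independence test.

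**Lemma 2.1.** The symmetric difference of two bases $B,B'$ has at most $2\log_2\beta$ elements.

*Proof.* For each $S\subseteq B\setminus B'$, extend $S$ to a basis using elements of $B'$. These $2^{|B\setminus B'|}$ bases are distinct. ∎

**Multi-parametric matroids.** The weight of $e\in E$ is $w(e,\lambda)=a_e+\langle\lambda,b_e\rangle$, where $b_e=(b_{1,e},\dots,b_{p,e})$ and $\lambda\in I:=(0,\infty)^p$.

**Assumption 2.2.** All coefficients $a_e$ and $b_{l,e}$ are independent and uniform on $[0,1]$.

This assumption is in force for the whole article. Let $N$ be the number of bases that are the unique minimum weight basis for some $\lambda\in I$. Almost surely, $N$ is the number of $p$-dimensional polyhedra in the graph of the optimal value function.

**Problem 2.3.** Determine $\mathbb E N$ in terms of $\mathcal M$.

We also use a homogeneous description. Put $c_e:=(b_e,a_e)\in[0,1]^d$ and $\bar\Lambda:=\{\eta\in\mathbb R^d:\eta\geq0,\ \sum_l\eta_l=1\}$. A point $\eta\in\bar\Lambda$ defines the weight vector $c(\eta):=(\langle\eta,c_e\rangle)_{e\in E}$. Normalizing $(\lambda,1)$ identifies $I$ with the relative interior of $\bar\Lambda$. The *cell* of a basis $B$ is the polytope of all $\eta\in\bar\Lambda$ at which $B$ has minimum weight. Almost surely, $N$ is the number of $p$-dimensional cells.

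**Base polytopes.** Let $P$ be the convex hull of the vectors $\chi_B$ of all bases. For $y\in\mathbb R^E$, let $F(y)$ be the face of $P$ on which $\langle y,\cdot\rangle$ is minimal.

**Theorem 2.4** (Gelfand et al. (1987); Feichtner & Sturmfels (2005); Ardila & Klivans (2006))**.** Adjacent vertices of $P$ differ by a vector $\chi_f-\chi_e$. The face $F=F(y)$ is the base polytope of the matroid
$$\mathcal M_F=\bigoplus_t\ (\mathcal M|\{e:y_e\le t\})/\{e:y_e<t\},$$
where $t$ runs over the values of $y$. Its dimension is $m$ minus the number of connected components of $\mathcal M_F$.

**Definition 2.5** (Ties)**.** A *tie* of a face $F$ is a component of $\mathcal M_F$ with at least two elements. The face is a *cube* if all its ties have exactly two elements.

The ties of a $j$-dimensional face contain at most $2j$ elements, so the face has at most $4^j$ vertices. Let $Q_F$ be the space of vectors that are constant on each component of $\mathcal M_F$. It is the orthogonal complement of the direction space of $F$. We integrate over $Q_F$ using one coordinate $y_C$ per component $C$.

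The cone $K_F:=\{y:F(y)=F\}$ is open in $Q_F$. Membership in $K_F$ is preserved if a strictly increasing function is applied to all coordinates. We write $K_F^\circ:=K_F\cap(0,1)^E$.

Let $\nu(F)$ be the volume of $F+\{y\in Q_F:0\le y_e\le1\text{ for all }e\}$. It depends only on the matroids on the ties. Hence it takes finitely many positive values for each dimension $j$, and it equals $2^j$ for a cube.

The *threshold* of $e$ is
$$\theta_e(y):=\inf\{t: e\text{ is spanned by }\{f\ne e:y_f\le t\}\}.$$
It does not depend on $y_e$. Unless $e$ is a loop or a coloop, it is finite and 1-Lipschitz in the maximum norm. By Theorem 2.4, the element $e$ lies in all optimal bases if $y_e<\theta_e(y)$, in none if $y_e>\theta_e(y)$, and in a tie of $F(y)$ if $y_e=\theta_e(y)$.

**Logistic weights.** Let $H(u):=-u\ln u-(1-u)\ln(1-u)$. We use that
$$u\ln(1/u)\le H(u)\le u\ln(1/u)+u .$$
Let $U_e$, $e\in E$, be independent and uniform on $(0,1)$. The variables $\ell_e:=\ln((1-U_e)/U_e)$ have the logistic distribution. Define
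$$\Gamma:=\mathbb E\max_B\sum_{e\in B}\ell_e .$$
The maximum is attained by the minimum weight basis $B(U)$ for the weights $U_e$. Put $\bar\theta_e:=\theta_e(U)$, with value $0$ for loops and $1$ for coloops. Then $\bar\theta_e$ is independent of $U_e$, and almost surely $e\in B(U)$ if and only if $U_e<\bar\theta_e$.

**Theorem 2.6.**

(a) (Barvinok & Samorodnitsky (2007, Theorem 3.1)) It holds that $\Gamma\ge\ln\beta$.

(b) (Anari et al. (2018, Theorem 1.1 and Section 1.4)) Every $x\in P$ satisfies $\sum_eH(x_e)\le\ln\beta+\mathcal O(k)$.

(c) (Poincaré inequality for products of log-concave distributions on the line, cf. Bobkov (1999)) A function of independent logistic variables that is $r$-Lipschitz in the Euclidean norm has variance $\mathcal O(r^2)$.

## 3. The expected number of cells

We proceed in three steps. We first pass from cells to their vertices. We then compare the expected number of vertices with an invariant $W_p$ of the matroid. Finally, we evaluate this invariant.

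**Corners.** A point $\eta\in\bar\Lambda$ with $j+1$ non-zero coordinates is a *corner* if its face $F(c(\eta))$ has dimension $j$. A corner is *inner* if $j=p$, and *cubical* if it is inner and its face is a cube.

**Lemma 3.1.** Almost surely, the following statements hold.

(a) Every vertex of a cell is a corner, and each face of $P$ belongs to at most one inner corner.

(b) Every basis that is optimal at an inner corner has a $p$-dimensional cell.

(c) The number $N$ differs from the number of cubical corners by at most $4^p$ times the number of other corners.

*Proof.* Fix a support of size $j+1$ and a face $F$ of dimension $i$. The condition $c(\eta)\in Q_F$ consists of $i$ homogeneous linear equations whose coefficient matrix has a density. Almost surely, their solution set with $\sum_l\eta_l=1$ is empty if $i>j$ and has dimension $j-i$ otherwise. If $F(c(\eta))=F$ and $i<j$, then $\eta$ can be moved in two opposite directions without changing its face, since $K_F$ is open in $Q_F$. Such a point is not a vertex of a cell. This proves (a).

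Near an inner corner with face $F$, the optimum is attained on $F$. Moreover, the projection of $c(\eta)$ to the direction space of $F$ covers a neighborhood of zero. Every vertex of $F$ is therefore the unique optimum at some nearby point, which proves (b).

For (c), choose a linear function with distinct values at the corners, and assign each $p$-dimensional cell to its lowest vertex. A corner receives at most $4^p$ cells. Near a cubical corner, the cells are the $2^p$ orthants of $p$ independent hyperplanes, so it receives exactly one. ∎

Let $T_p$ be the expected number of inner corners. Corners with a given support of size $j+1$ are the inner corners of an instance with $j$ parameters. Hence, with $T_0=1$, the expected number of all corners is $\mathcal O(T_0+\dots+T_p)$, and so is $\mathbb EN$.

**The probability of a corner.** Fix a $p$-dimensional face $F$ and a vertex $\chi_B$ of it. Choose $p$ edges of $F$ leaving $\chi_B$ in linearly independent directions $\chi_{f_i}-\chi_{e_i}$. The pairs $\{e_i,f_i\}$ form a spanning tree on each tie. Let $D$ be the matrix with rows $b_{f_i}-b_{e_i}$.

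We call a $p\times p$ matrix *pointed* if it is non-singular and the first unit vector is a combination of its rows with positive coefficients. This property is invariant under positive scalings of rows and columns. Let $\pi(F)$ be the probability that $F$ belongs to an inner corner. Let $\pi^+(F)$ be the probability that, in addition, this corner has $\lambda\in(0,1]^p$ and $D$ is pointed.

Let $G_\lambda$ and $g_\lambda$ be the distribution function and the density of $w(e,\lambda)$. For a *level* $u\in(0,1)$ and $t=G_\lambda^{-1}(u)$, the slab
$$S(\lambda,u):=\{b\in[0,1]^p:t-1\le\langle\lambda,b\rangle\le t\}$$
has volume $g_\lambda(t)$.

Given $\lambda$ and $u\in K_F^\circ$, put $u_i:=u_{e_i}$ and $t_i:=G_\lambda^{-1}(u_i)$. Draw the vectors $b_e$ independently and uniformly from the slabs $S(\lambda,u_e)$, and define
$$R_{il}:=g_\lambda(t_i)\,\lambda_l\,(b_{l,f_i}-b_{l,e_i}),\qquad J_F(u):=d\int_{(0,1]^p}\mathbb E|\det R|\,\frac{\mathrm d\lambda}{\lambda_1\cdots\lambda_p}.$$
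Define $J_F^+(u)$ in the same way, with the expectation restricted to pointed matrices $R$.

**Lemma 3.2.** It holds that $\pi(F)=\int_{K_F^\circ}J_F(u)\,\mathrm du$ and $\pi^+(F)=\frac1d\int_{K_F^\circ}J_F^+(u)\,\mathrm du$.

*Proof.* The condition $\lambda\in(0,1]^p$ says that the last coordinate of $\eta$ is the largest. By symmetry of the $d$ coordinates, it accounts for a $1/d$ fraction of $\pi(F)$.

Fix all $b_e$ with $\det D\ne0$, and consider the linear map
$$\mathbb R^p\times Q_F\to\mathbb R^E,\qquad(\lambda,y)\mapsto a=(y_e-\langle\lambda,b_e\rangle)_{e\in E}.$$
Its Jacobian is $|\det D|$, as one sees by using the differences $a_{f_i}-a_{e_i}$ and one $a_e$ per component as coordinates. The face $F$ belongs to a corner in $(0,1]^p$ exactly if $a$ lies in the image of $(0,1]^p\times K_F$. The condition $a_e\in[0,1]$ confines $b_e$ to a slab of volume $g_\lambda(y_e)$. Integrating over $a$ and $b$ therefore gives the probability
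$$\int_{(0,1]^p}\int_{K_F}\prod_{e\in E}g_\lambda(y_e)\ \mathbb E|\det D|\,\mathrm dy\,\mathrm d\lambda,$$
where each $b_e$ is uniform on its slab. The substitution $u_C=G_\lambda(y_C)$ removes one factor $g_\lambda$ per component and leaves $\prod_ig_\lambda(t_i)$. This gives the first formula. The second follows by inserting the indicator that $D$ is pointed. ∎

The next lemma is the reason for the appearance of the entropy function. It holds uniformly in the levels, even if they have very different magnitudes.

**Lemma 3.3.** Both $J_F(u)$ and $J_F^+(u)$ are $\Theta\big(\prod_{i=1}^pH(u_i)\big)$.

*Proof.* Scaling the cube shows that $G_\lambda(rt)\ge r^dG_\lambda(t)$ for $0<r<1$. Hence $tg_\lambda(t)\le dG_\lambda(t)$. On a slab, $0\le\lambda_lb_l\le\min\{t,\lambda_l\}$. For all levels, we obtain
$$|R_{il}|\le g_\lambda(t_i)\min\{t_i,\lambda_l\}\le d\,u_i\min\{1,\lambda_l/t_i\}.\tag{1}$$

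The reflection $b\mapsto(1,\dots,1)-b$ maps $S(\lambda,1-u)$ onto $S(\lambda,u)$. We may thus replace $u_i$ by $v_i:=\min\{u_i,1-u_i\}$ if we change the sign of each row with $u_i>\frac12$. In the rest of the proof, $t_i$ and $b_e$ refer to the levels $v_i$. Note that $H(u_i)=\Theta(v_i\ln(1/v_i))$.

We first bound $J_F$ from above. By (1) and $g_\lambda\le1$, we have $|R_{il}|\le d\min\{v_i,\lambda_l\}$. After expanding the determinant, each of the $p!$ integrals factorizes. The claim follows from
$$\int_0^1\min\{v,r\}\,\frac{\mathrm dr}{r}=v+v\ln(1/v).$$

We now bound $J_F^+$ from below. Order the rows so that $v_1\le\dots\le v_p$, and restrict the integral to
$$v_l^{1/d}/p\le\lambda_l\le1/p\qquad(l=1,\dots,p).$$
This region has measure $d^{-p}\prod_l\ln(1/v_l)$. It suffices to show that, for every $\lambda$ in it, with probability $\Omega(1)$ the matrix $R$ is pointed and $|\det R|=\Omega(\prod_iv_i)$.

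The median of $G_\lambda$ is $(1+\sum_l\lambda_l)/2\le1$, so $t_i\le1$. The density $g_\lambda$ is non-decreasing on $[0,1]$, which gives $t_ig_\lambda(t_i)\ge v_i$. With probability $v_i$, all $d$ coefficients of an element are at most $v_i^{1/d}$. Hence
$$t_i\le d\,v_i^{1/d}\le dp\,\lambda_l\qquad\text{for all }l\ge i.\tag{2}$$
For an element $e$ in the tie of row $i$, the point $\xi_e:=(\lambda_lb_{l,e}/t_i)_l$ is uniform on
$$\Big\{\xi\geq0:\ \sum_l\xi_l\le1,\ \xi_l\le\lambda_l/t_i\text{ for all }l\Big\}.$$
This set contains the box $\prod_l[0,\min\{1/p,\lambda_l/t_i\}]$ and has volume at most $\prod_l\min\{1,\lambda_l/t_i\}$.

Let $\chi_1,\dots,\chi_p$ be the unit vectors of $\mathbb R^p$, let $\chi_{p+1}:=0$, and put $\delta:=1/(2dp^2)$. Since the pairs form trees, there are target points $\xi_e^*\in[0,p\delta]^p$ with
$$\xi^*_{f_i}-\xi^*_{e_i}=\pm\delta(\chi_i-\chi_{i+1}),$$
where the sign is negative exactly if $u_i>\frac12$. We choose them to vanish in every coordinate that occurs in no row of their tie. In the other coordinates, the box has side length at least $2p\delta$ by (2).

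Consequently, for $0<\omega\le\delta$, the event $\xi_e-\xi^*_e\in[0,\omega]^p$ has probability at least $\omega^p$. There are at most $2p$ such events, and they are independent. If all of them occur, row $i$ of $R$ is $t_ig_\lambda(t_i)$ times a vector within $\omega$ of $\delta(\chi_i-\chi_{i+1})$ in each coordinate. The vectors $\delta(\chi_i-\chi_{i+1})$ have determinant $\delta^p$ and sum $\delta\chi_1$. For a sufficiently small $\omega$ depending only on $p$, the matrix $R$ is thus pointed and $|\det R|\ge\frac12\delta^p\prod_iv_i$. ∎

**Definition 3.4.** For any face $F$, let $\gamma_F$ be the measure on $K_F^\circ$ with density $\prod_CH(u_C)^{|C|-1}$, where $C$ runs over the components of $\mathcal M_F$. Put
$$W_j:=\sum_{\dim F=j}\nu(F)\,\gamma_F(K_F^\circ).$$

For $\dim F=p$, this density equals $\prod_iH(u_i)$.

**Corollary 3.5.** It holds that $T_p=\mathcal O(W_p)$ and $\mathbb EN=\Omega(W_p)$.

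*Proof.* By Lemma 3.1(a), $T_p=\sum_F\pi(F)$. Suppose that $F$ belongs to a corner $\lambda$ and that $D$ is pointed. Every $\lambda'\in I$ in the cell of $B$ satisfies $D(\lambda'-\lambda)\geq0$. Hence $\lambda$ is the unique point of this cell with smallest first parameter. The cell is $p$-dimensional by Lemma 3.1(b), and it determines $\lambda$ and thus $F$. Therefore, $\mathbb EN\ge\sum_F\pi^+(F)$. Lemmas 3.2 and 3.3 give both claims. ∎

**A Steiner formula.** Let $\Psi$ solve $\Psi'=H(\Psi)$ with $\Psi(0)=\frac12$. Since $\int\mathrm du/H(u)$ diverges at both ends, $\Psi$ is an increasing bijection from $\mathbb R$ to $(0,1)$. Its density $\psi:=\Psi'$ has the logarithmic derivative
$$\ell:=\psi'/\psi=\ln\frac{1-\Psi}{\Psi}.$$
This function is decreasing, so $\ln\psi$ is concave. The variables $X_e:=\Psi^{-1}(U_e)$ have density $\psi$ and satisfy $\ell(X_e)=\ell_e$. We apply $\Psi$ and $\ell$ to vectors coordinate-wise.

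Fix a vertex $x_0=\chi_{B_0}$ of $P$ and $0<\varepsilon\le\frac12$. Let $x$ minimize $\langle X,x\rangle+\frac\varepsilon2\|x-x_0\|^2$ over $P$. Let $\Phi$ be the face containing $x$ in its relative interior, and put
$$Y:=X+\varepsilon(x-x_0),\qquad\Delta:=\sum_{e\in E}\big(\ln\psi(Y_e)-\ln\psi(X_e)\big).$$
Note that $|Y_e-X_e|\le\varepsilon$ for all $e$.

**Lemma 3.6.** Almost surely, $\Phi=F(Y)$. For all measurable sets $\mathcal A_F\subseteq K_F^\circ$,
$$\sum_F\varepsilon^{\dim F}\nu(F)\,\gamma_F(\mathcal A_F)=\mathbb E\big[\exp(\Delta)\,\mathbf 1\{\Psi(Y)\in\mathcal A_\Phi\}\big].\tag{3}$$

*Proof.* A point $x\in P$ is the minimizer if and only if $x\in F(X+\varepsilon(x-x_0))$. Hence the sets $K_F-\varepsilon(\operatorname{relint}F-x_0)$ are pairwise disjoint. They cover $\mathbb R^E$ except for a null set arising from the boundaries of the cones $K_F$. On the set belonging to $F$, we have $\Phi=F(Y)=F$.

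In the coordinates $(Y,x)$, Lebesgue measure on this set is $\varepsilon^{\dim F}\nu(F)$ times the product of $\mathrm dy$ and the uniform distribution on $F$. The factor $\exp(\Delta)$ turns the density of $X$ into $\prod_e\psi(y_e)$. Substituting $u_C=\Psi(y_C)$ turns $\prod_e\psi(y_e)\,\mathrm dy$ into $\gamma_F$. ∎

**Lemma 3.7.**

(a) For all $j$, it holds that $W_j\le \exp(6)(2+\ln\beta)^j$.

(b) Along any sequence of matroids with $\beta\to\infty$, it holds that $W_p=(1+o(1))\Gamma^p/p!$.

(c) Along such a sequence, let $\varepsilon=1/\Gamma$ and suppose that $\Pr(\Psi(Y)\in\mathcal A_\Phi)\to0$. Then $\sum_{\dim F=p}\gamma_F(\mathcal A_F)=o(\Gamma^p)$.

*Proof.* Let $z:=\chi_{B(U)}-x_0$ and
$$Z:=\langle z,\ell(X)\rangle=\max_B\langle\chi_B-x_0,\ell(X)\rangle.$$
Then $\mathbb EZ=\Gamma$. Concavity of $\ln\psi$ gives
$$\varepsilon\langle x-x_0,\ell(Y)\rangle\le\Delta\le\varepsilon\langle x-x_0,\ell(X)\rangle\le\varepsilon Z.\tag{4}$$
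We have $\mathbb E\exp(\pm\ell_e/2)=\int_0^1\sqrt{(1-u)/u}\,\mathrm du<2$. Summing over the bases and using Lemma 2.1 yields $\mathbb E\exp(Z/2)\le\beta^3$. By Jensen's inequality,
$$\mathbb E\exp(rZ)\le\beta^{6r}\qquad\text{for }0\le r\le\tfrac12.\tag{5}$$
Now (3) gives $\sum_jW_j\varepsilon^j=\mathbb E\exp(\Delta)\le\beta^{6\varepsilon}$. The choice $\varepsilon=1/(2+\ln\beta)$ proves (a).

Next, let $\beta\to\infty$ and $\varepsilon=\tau/\Gamma$ for a fixed $\tau>0$. Recall that $\Gamma\ge\ln\beta$. We claim that $\Delta\to\tau$ in probability. By Lemma 2.1 and Theorem 2.6(c), the variance of $Z$ is $\mathcal O(\Gamma)$. Thus $\varepsilon Z\to\tau$ in probability, and it remains to bound $\Delta$ from below.

For $u=\Psi(s)\le\frac12$,
$$|\ell'(s)|=\frac{\ln(1/u)}{1-u}+\frac{\ln(1/(1-u))}{u}\le\ln(1/u)+1+2\ln2\le|\ell(s)|+4 .$$
By symmetry, $|\ell'|\le|\ell|+4$ everywhere. Grönwall's inequality gives $|\ell(Y_e)-\ell_e|\le2\varepsilon(|\ell_e|+4)$. Since $x\in F(Y)=F(-\ell(Y))$, it follows from (4) that
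$$\Delta\ge\varepsilon\langle z,\ell(Y)\rangle\ge\varepsilon Z-2\varepsilon^2\sum_e|z_e|(|\ell_e|+4).\tag{6}$$

Put $\tilde\ell_e:=-\ell_e$ for $e\in B_0$ and $\tilde\ell_e:=\ell_e$ otherwise. Then
$$|z_e\ell_e|=z_e\ell_e+2|z_e|\max\{0,-\tilde\ell_e\}.$$
With the other weights fixed, $|z_e|$ is non-decreasing in $\tilde\ell_e$. The function $\max\{0,-\tilde\ell_e\}$ is non-increasing and has mean $\ln2$. The expectation of their product is therefore at most $\ln2\cdot\mathbb E|z_e|$. By Lemma 2.1, the sum in (6) has expectation at most $\Gamma+\mathcal O(\ln\beta)=\mathcal O(\Gamma)$. Since $\varepsilon^2\Gamma\to0$, the claim follows.

By (4) and (5), $\mathbb E\exp(2\Delta)\le\exp(12\tau)$ for large $\beta$. Hence $\exp(\Delta)\to\exp(\tau)$ in mean. For $\tau=1$, this and (3) prove (c). Moreover, the polynomials $\sum_jW_j\Gamma^{-j}\tau^j$ converge to $\exp(\tau)$ for all $\tau>0$. Their coefficients are non-negative, so they are locally uniformly bounded on $\mathbb C$. By Vitali's theorem, each coefficient converges, which proves (b). ∎

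We can now answer Problem 2.3.

**Theorem 3.8.** Under Assumption 2.2, every matroid with $\beta$ bases satisfies
$$\mathbb EN=\Theta\big((1+\ln\beta)^p\big),$$
with constants depending only on $p$. The upper bound also holds for the expected number of corners.

*Proof.* Corollary 3.5, applied with $j$ parameters, and Lemma 3.7(a) give $T_j=\mathcal O((1+\ln\beta)^j)$ for all $j\le p$. This proves the upper bounds. By Lemma 3.7(b), there is a $\beta_0$ depending only on $p$ such that $W_p\ge\Gamma^p/(2\,p!)$ whenever $\beta\ge\beta_0$. In this case, Corollary 3.5 and $\Gamma\ge\ln\beta$ give the lower bound. For $\beta<\beta_0$, it follows from $N\ge1$. ∎

**Remark 3.9.** The order is the same for the parameter interval $\mathbb R^p$. Indeed, replacing $\lambda_l$ by $-\lambda_l$ and every $b_{l,e}$ by $1-b_{l,e}$ shifts all weights by the same amount. Each of the $2^p$ orthants thus has the same expected number of cells.

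**Remark 3.10.** Theorem 3.8 does not extend to arbitrary set systems. Take $\beta$ pairwise disjoint sets of size $k$ and let $k\to\infty$. After normalization, their cost vectors converge to independent Gaussian points. The convex hull of these has only $\Theta((\ln\beta)^{p/2})$ vertices in expectation, cf. Raynaud (1970).

## 4. Application 1: Weight set decomposition for multi-objective matroids

Consider the problem of minimizing the $d$ objectives $\sum_{e\in B}c_e$ over all bases. A cost vector is *extreme supported non-dominated* if it is the unique minimizer of a weighted sum with strictly positive weights, cf. Seipp (2013). We denote the set of these vectors by $Y_{exN}$. The $p$-dimensional cells form the *weight set decomposition*, and $|Y_{exN}|=N$ almost surely.

**Corollary 4.1.** For $d\ge2$ objectives with independent uniform costs on $[0,1]$, it holds that $\mathbb E|Y_{exN}|=\Theta((1+\ln\beta)^{d-1})$.

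In particular, the expected number of non-dominated points is $\Omega((\ln\beta)^{d-1})$. For matroids, this is a bound of the kind asked for by Goyal & Rademacher (2011).

To obtain leading constants, we sharpen Lemma 3.3 for cubes. Let $\xi_1,\xi_1',\dots,\xi_p,\xi_p'$ be independent and uniform on the simplex $\{\xi\in\mathbb R^p:\xi\geq0,\ \sum_l\xi_l\le1\}$, and put
$$\sigma_p:=\mathbb E\,|\det(\xi_1-\xi_1',\dots,\xi_p-\xi_p')|.$$

**Lemma 4.2.** Let $F$ be a $p$-dimensional cube and let $0\le L_1\le\ln(1/u_i)\le L_2$ for all $i$. Then
$$J_F(u)=u_1\cdots u_p\left(\frac{d^d\sigma_p}{p!}L_1^p+\mathcal O\big((1+L_2-L_1)(1+L_2)^{p-1}\big)\right).$$

*Proof.* Substitute $s_l=\ln(1/\lambda_l)\ge0$ and define $\varphi(s):=d\max_ls_l-\sum_ls_l$. Then $\lambda_{\min}^d/\prod_l\lambda_l=\exp(-\varphi)$.

The set $\{s\geq0:\varphi(s)\le r\}$ has volume $r^p/p!$. To see this, consider the part of the orthant on which $s_j$ is the largest coordinate. The volume-preserving map $s_l\mapsto s_j-s_l$ for $l\ne j$ maps this part onto itself and turns $\varphi$ into the sum of the coordinates.

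We have $G_\lambda(t)\le t^d/(d!\prod_l\lambda_l)$, with equality for $0\le t\le\lambda_{\min}$. If $\varphi\le L_1-\ln d!$, then $u_i\le G_\lambda(\lambda_{\min})$, so $t_i\le\lambda_{\min}$ for all $i$. In this case $t_ig_\lambda(t_i)=d\,u_i$, and the rows of $R$ are independent and distributed as $d\,u_i(\xi_i-\xi_i')$. Thus $\mathbb E|\det R|=d^p\sigma_p\prod_iu_i$, and this region gives the main term up to the stated error.

For every $\lambda$, the bound on $G_\lambda$ gives $(\lambda_{\min}/t_i)^d\le\exp(L_2-\varphi)$. Together with (1), we obtain
$$|\det R|=\mathcal O\Big(\min\{1,\exp((L_2-\varphi)/d)\}\prod_iu_i\Big).$$
Integrating this over $\varphi>L_1-\ln d!$ with the volume formula gives the error term. ∎

**Theorem 4.3.** For two objectives with independent uniform costs on $[0,1]$, every matroid of rank $k\ge1$ with $\beta$ bases satisfies
$$\mathbb E|Y_{exN}|=\tfrac23\ln\beta+\mathcal O(k).$$

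*Proof.* Here $p=1$, every edge of $P$ is a cube, and $\sigma_1=\frac13$. The function $J_F$ depends only on the level $u$ of the tie. Lemma 4.2 with $L_1=L_2$ shows that it equals $J(u)=\frac43H(u)+\mathcal O(u)$.

Let $e$ be neither a loop nor a coloop. For almost every choice of the other coordinates, there is exactly one value of $u_e$, namely the threshold, for which $F(u)$ is an edge whose tie contains $e$. Each edge arises in this way from two elements. Since $N$ exceeds the number of inner corners by one, Lemma 3.2 gives
$$\mathbb EN=1+\tfrac12\sum_e\mathbb EJ(\bar\theta_e),$$
where the sum omits loops and coloops. Summing over all elements, we have $\sum_e\mathbb E\bar\theta_e=k$ and
$$\Gamma=\sum_e\mathbb E\int_0^{\bar\theta_e}\ln\frac{1-u}{u}\,\mathrm du=\sum_e\mathbb EH(\bar\theta_e).$$
As $H(0)=H(1)=0$, it follows that $\mathbb EN=\frac23\Gamma+\mathcal O(k)$. The vector $(\mathbb E\bar\theta_e)_e=\mathbb E\chi_{B(U)}$ lies in $P$. Concavity of $H$ and Theorem 2.6(a),(b) yield $\ln\beta\le\Gamma\le\ln\beta+\mathcal O(k)$. ∎

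These bounds suggest traversing the cells themselves instead of the arrangement of all separating hyperplanes. Such adjacency-based traversals are a known technique, cf. Bachtler et al. (2026) for two objectives. Theorem 3.8 supplies the expected running time.

**Algorithm 1:** An algorithm for the weight set decomposition.

**Input:** A matroid $\mathcal M$ with cost vectors $c_e\in\mathbb R^d$.
**Output:** All $p$-dimensional cells and their bases.

1. Compute a minimum weight basis at the barycenter of $\bar\Lambda$ and insert it into a queue.
2. While the queue is non-empty, remove a basis $B$ and perform Steps 3 to 5.
3. Find all pairs $(e,f)$ with $e\in B$, $f\notin B$ and $B-e+f\in\mathcal F$.
4. Compute and report the facets of the polytope of all $\eta\in\bar\Lambda$ with $\langle\eta,c_e\rangle\le\langle\eta,c_f\rangle$ for these pairs.
5. For each facet defined by a pair $(e,f)$, insert $B-e+f$ into the queue if it is new.

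**Theorem 4.4.** Under Assumption 2.2, Algorithm 1 almost surely computes the weight set decomposition. Its expected running time on a real RAM is $\mathcal O(mk\,f(m)(1+\ln\beta)^{d-1})$.

*Proof.* A basis is optimal if and only if no single exchange improves it, so Step 4 computes the cell of $B$. Almost surely, different pairs define different hyperplanes, and the cell behind the facet of $(e,f)$ is that of $B-e+f$. Any two $p$-dimensional cells are joined by a generic segment, so all of them are reached.

Steps 1 and 3 take $\mathcal O(mk\,f(m))$ time. Suppose the cell has $r$ facets. An interior point is found by linear programming in $\mathcal O(mk)$ time, cf. Megiddo (1984). By polarity, the facets correspond to the extreme points of a set of $\mathcal O(mk)$ points in $\mathbb R^p$. They are found in $\mathcal O(mkr)$ time, cf. Clarkson (1994). Step 5 takes $\mathcal O(mr)$ time if the bases are stored in a trie.

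Every facet contains a corner. A corner lies in at most $4^p$ cells, and at most $4^p+d$ inequalities of each are tight there. The sum of $r$ over all cells is thus linear in the number of corners, and Theorem 3.8 applies. ∎

For a graph, Step 3 lists the fundamental cycles in $\mathcal O(mn)$ time. On $K_n$, the expected running time is therefore $\mathcal O(n^{d+2}\log^{d-1}n)$. For $d\ge3$, this is below the bound $\mathcal O(n^{4d-4}\log n)$ of Hausbrandt & Ruzika (2025), which holds for all inputs.

## 5. Application 2: Multi-parametric minimum spanning trees

In this section, we determine the leading constant for every $p$ in a class of graphic matroids. We consider a sequence of graphs $G=(V,E)$ with $n$ nodes, $m$ edges and $\beta$ spanning trees.

**Assumption 5.1.** The graphs are simple and connected, $m/n\to\infty$, and $\ln\beta=(1+o(1))\,n\ln(m/n)$.

This holds for complete graphs by Cayley's formula. It also holds for all connected simple regular graphs whose degree tends to infinity, cf. Alon (1990).

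We have $k=n-1\to\infty$ and $L:=\ln(m/k)\to\infty$, with $L\le\ln n$. Let $E_u:=\{e:U_e\le u\}$, and let $\rho(u)$ be its expected rank. We use $Y$ and $\Phi$ from Section 3 with $\varepsilon=1/\Gamma$. Our aim is to show that $\Phi$ is usually a cube whose ties have levels $\exp(-(1+o(1))L)$.

**Lemma 5.2.** It holds that $\Gamma\sim kL$. There is a level $u_0\ge k/m$ with $\ln(1/u_0)\sim L$ and $k-\rho(u_0)=o(k)$.

*Proof.* We have $\ell_e\le\int_{U_e}^1\mathrm du/u$, and $|B(U)\cap E_u|$ is the rank of $E_u$. Using $\rho(u)\le mu$, we obtain
$$\ln\beta\le\Gamma\le\int_0^1\frac{\rho(u)}u\,\mathrm du\le k+kL-\int_{k/m}^1\frac{k-\rho(u)}u\,\mathrm du .$$
Since $\ln\beta\sim kL$, it follows that $\Gamma\sim kL$ and that the last integral equals $\alpha^2kL$ with $0<\alpha\to0$. Take $u_0:=\exp(-(1-\alpha)L)$. Monotonicity of $\rho$ gives $\alpha L(k-\rho(u_0))\le\alpha^2kL$. ∎

Put $u_-:=k/(mL)$ and $u_+:=4u_0$. For large $n$, we have $(\ln\Psi)'=H(\Psi)/\Psi\le2L$ wherever $\Psi\ge u_-/8$. Since $\varepsilon L=\mathcal O(1/k)$, it follows that
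$$\Psi(s')=(1+\mathcal O(1/k))\Psi(s)\quad\text{if }\Psi(s)\ge u_-/4\text{ and }|s-s'|\le3\varepsilon.\tag{7}$$

**Lemma 5.3.** With probability $1-o(1)$, every element $e$ in a tie of $\Phi$ satisfies $\Psi(Y_e)\in[u_-/2,2u_+]$.

*Proof.* By (7), it suffices to show that $U_e\in[u_-,u_+]$. An element in a tie satisfies $Y_e=\theta_e(Y)$ and hence $|X_e-\theta_e(X)|\le2\varepsilon$. Given the other coordinates, this confines $X_e$ to an interval of length $4\varepsilon$.

Where $\Psi<u_-$, the density of $X_e$ is at most $H(u_-)\le2Lu_-$. The expected number of tied elements with $U_e<u_-$ is thus at most $8\varepsilon mLu_-=8\varepsilon k=o(1)$.

If a point $s$ of the interval has $\Psi(s)>u_+$, then (7) gives $\bar\theta_e\ge\Psi(s)/2>2u_0$. Hence $\psi(s)\le2L\Psi(s)\le8L(\bar\theta_e-u_0)$. The expected number of tied elements with $U_e>u_+$ is thus at most
$$32\varepsilon L\sum_e\mathbb E\max\{0,\bar\theta_e-u_0\}=32\varepsilon L\,\mathbb E|B(U)\setminus E_{u_0}|=32\varepsilon L(k-\rho(u_0))=o(1).\qquad∎$$

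The next lemma is where we use that $\mathcal M$ is graphic. Let $A_u$ be the symmetric matrix indexed by the connected components of $(V,E_u)$ whose off-diagonal entries count the edges of $G$ between two components. Its diagonal is zero, and $\|A_u\|$ denotes its Frobenius norm. The proof of (a) adapts the fluctuation argument of Aizenman et al. (1987) and the sampling argument of Karger et al. (1995).

**Lemma 5.4.**

(a) For large $k$ and every $u\in(0,1)$, it holds that $u^2\|A_u\|^2\le8k^{5/3}$ with probability $1-\exp(-\Omega(k^{1/3}))$.

(b) It holds that $\int_0^1u\,\mathbb E\|A_u\|^2\,\mathrm du\le4k$.

*Proof.* A *search* inspects distinct edges, each chosen according to the earlier outcomes, and finds at most $k$ of them in $E_u$. Its outcomes are an initial segment of a sequence of independent trials with success probability $u$. Apply Bernstein's maximal inequality to the first $\lceil4k/u\rceil$ trials. With probability $1-\exp(-\Omega(k^{1/3}))$, all partial success counts are within $k^{2/3}$ of their means. These trials then contain more than $k$ successes, so the search ends among them, and
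$$|u\cdot(\text{number of inspections})-(\text{number of successes})|\le k^{2/3}.\tag{8}$$

Fix an order of the edges and consider the following $\mathcal O(n^2)$ searches.

1. Scan all edges, and inspect an edge unless its ends are joined by earlier successes.
2. For a node $v$, grow its component. Repeatedly inspect the first uninspected edge with exactly one end in the current node set, and add the other end after a success.
3. For nodes $v,v'$, condition on the node set $K'$ of the component of $v'$. If $v\notin K'$, run the second search for $v$ in $G-K'$. The conditioning does not affect the edges of $G-K'$.

With the claimed probability, all of them satisfy (8). The first search inspects every edge between different components. Hence the entries of $uA_u$ sum to at most $2(k+k^{2/3})\le4k$.

Now let $v$ and $v'$ lie in different components $K$ and $K'$. Failed inspections do not change the current node set. The second search therefore makes the same inspections as the third, and in addition it inspects each edge between $K$ and $K'$ once, without success. By (8), every entry of $uA_u$ is at most $2k^{2/3}$. Multiplying the two bounds proves (a).

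For (b), differentiate the expected rank. The derivative $\rho'(u)$ is the sum over $e$ of the probability that $E_u-e$ does not span $e$. Likewise, $-\rho''(u)$ is the sum over ordered pairs $e\ne f$ of the probability that $e$ and $f$ are parallel non-loops in $\mathcal M/(E_u-e-f)$. Further, $\|A_u\|^2/2$ counts the ordered pairs of edges, possibly equal, that join the same two distinct components. Thus $\mathbb E\|A_u\|^2\le2(\rho'-\rho'')$. Finally, $\int_0^1u\rho'\,\mathrm du\le k$ and $-\int_0^1u\rho''\,\mathrm du=k-\rho'(1)\le k$. ∎

**Lemma 5.5.** With probability $1-o(1)$, the face $\Phi$ is a cube.

*Proof.* For $s\in\mathbb R$, let $\mathcal E_s$ be the event that
$$(\mathcal M|\{e:X_e\le s+3\varepsilon\})/\{e:X_e\le s\}\tag{9}$$
has a component with at least three elements. Such a component contains a circuit of length at least three or three parallel elements.

Suppose that $\Phi$ has a tie $C$ with $|C|\ge3$, on which $Y$ has the value $t$. By Lemma 5.3, we may assume that $\Psi(t)\in[u_-/2,2u_+]$. For every $s\in[t-2\varepsilon,t-\varepsilon)$,
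$$\{e:X_e\le s\}\subseteq\{e:Y_e<t\}\subseteq\{e:Y_e\le t\}\subseteq\{e:X_e\le s+3\varepsilon\}.$$
By Theorem 2.4, the connected matroid on $C$ is a minor of (9), so $\mathcal E_s$ occurs. By (7), $u:=\Psi(s)$ lies in $[u_-/4,4u_+]$. On this range $H(u)=\Omega(uL)$. The probability that such a tie exists is therefore at most
$$\frac1\varepsilon\int_{u_-/4}^{4u_+}\Pr(\mathcal E_s)\frac{\mathrm du}{H(u)}=\mathcal O(k)\int_{u_-/4}^{4u_+}\Pr(\mathcal E_s)\frac{\mathrm du}u.\tag{10}$$

Given $E_u$, every other edge belongs to (9) independently with a probability $q$, and $q=\mathcal O(u/k)$ by (7). For $h\ge3$, the graph $G/E_u$ has at most $\operatorname{tr}(A_u^h)\le\|A_u\|^h$ cycles of length $h$. It has at most $\|A_u\|^3$ triples of parallel non-loop edges. Summing the geometric series when $q\|A_u\|\le\frac12$, we obtain
$$\Pr(\mathcal E_s\mid E_u)\le8\min\{1,q\|A_u\|\}^3.$$
On the event of Lemma 5.4(a), we have $q\|A_u\|=\mathcal O(k^{-1/6})$. Hence
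$$\Pr(\mathcal E_s)\le\mathcal O\big(k^{-13/6}u^2\,\mathbb E\|A_u\|^2\big)+\exp(-\Omega(k^{1/3})).$$
By Lemma 5.4(b), expression (10) is $\mathcal O(k^{-1/6})+\mathcal O(kL)\exp(-\Omega(k^{1/3}))$. This tends to zero because $L\le\ln n$. ∎

**Theorem 5.6.** Under Assumptions 2.2 and 5.1, the $p$-parametric minimum spanning tree problem satisfies
$$\mathbb EN=(\kappa_p+o(1))(\ln\beta)^p,\qquad\text{where }\ \kappa_p=\frac{(p+1)^{p+1}}{2^p\,(p!)^2}\,\sigma_p .$$
In particular, $\kappa_1=\frac23$ and $\kappa_2=\frac{33}{200}$.

*Proof.* Call a pair $(F,u)$ *good* if $F$ is a cube and the levels of its ties lie in $[u_-/2,2u_+]$. By Lemmas 5.3, 5.5 and 3.7(c), the other pairs with $\dim F=p$ have total measure $o(\Gamma^p)$ under the measures $\gamma_F$. By Lemmas 3.2 and 3.3, they account for $o(\Gamma^p)$ inner corners in expectation. The expected number of corners that are not inner is $\mathcal O(\Gamma^{p-1})$.

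Since $\nu(F)=2^p$ for cubes, Lemma 3.7(b) shows that the good pairs with $\dim F=p$ have total measure $(1+o(1))\Gamma^p/(2^pp!)$. Uniformly on these pairs, $\ln(1/u_i)\sim L$, so Lemma 4.2 gives
$$J_F(u)=\Big(\frac{d^d\sigma_p}{p!}+o(1)\Big)\prod_iH(u_i).$$
The formula for $\mathbb EN$ now follows from Lemmas 3.2 and 3.1(c), because $\Gamma\sim\ln\beta$.

The value $\sigma_1=\frac13$ gives $\kappa_1=\frac23$. It remains to compute $\sigma_2$. Consider the norm whose unit ball is the hexagon with vertices $\pm(1,0)$, $\pm(0,1)$, $\pm(-1,1)$. The standard triangle intersects its translate by a vector of norm $r\le1$ in a copy scaled by $1-r$. Hence $\xi-\xi'$ has a density proportional to $(1-r)^2$. Its norm has density $12r(1-r)^2$ and mean $\frac25$. Its normalization is independent of the norm and is uniform on a uniformly chosen side of the hexagon.

Let $s,t$ be independent and uniform on $[0,1]$. For two points on equal or opposite sides, the absolute determinant is distributed as $|s-t|$, with mean $\frac13$. For any other two sides, it is distributed as $1-s+st$, with mean $\frac34$. Consequently,
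$$\sigma_2=\Big(\frac25\Big)^2\Big(\frac13\cdot\frac13+\frac23\cdot\frac34\Big)=\frac{22}{225},\qquad\kappa_2=\frac{27}{16}\cdot\frac{22}{225}=\frac{33}{200}.\qquad∎$$

**Example 5.7.** With independent uniform costs, $K_n$ has $\frac23n\ln n+\mathcal O(n)$ extreme supported spanning trees in expectation for two objectives, and $(\frac{33}{200}+o(1))(n\ln n)^2$ for three. For three objectives and rank one, the corresponding constant is $\frac3{16}$, cf. Affentranger & Wieacker (1991). The number of bases thus determines the order of $\mathbb EN$, while the leading constant also depends on the structure of the matroid.

## 6. Conclusion

For independent uniform coefficients, the solution of the $p$-parametric matroid problem has expected size $\Theta((1+\ln\beta)^p)$, where $\beta$ is the number of bases. For one parameter, we determined this size up to an additive term of the order of the rank. For the graphs of Assumption 5.1, we determined its asymptotics for every fixed number of parameters.

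All results concern expectations under Assumption 2.2. It remains open whether $N$ is concentrated around its mean, and which leading constants arise for graphs of bounded degree. It would also be interesting to know whether the number of bases controls the expected complexity of the multi-parametric one-interdiction problem of Hausbrandt & Ruzika (2025).
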